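# An Entropy Law for the Least Minimax Regret of Logistic Regression with Categorical Feature Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorical feature enters simple logistic regression through numerical values assigned to its categories. We ask how small the maximal minimax regret can be over all assignments of distinct values. The answer is governed by the Shannon entropy $H$ of the category frequencies. The Fisher information integral in the regret formula is at least $2\pi H/\sqrt3$ for every assignment, and midranks attain this bound up to an additive constant. For the regret itself, we prove that the least value over $T$ rounds is

$$\log T+\log H-\tfrac12\log 3+o(1)\qquad (H\to\infty),$$

uniformly in $T$ and in the number of categories. In particular, $T$ distinct values always cost at least $\log T+\log\log T-\frac12\log3-o(1)$. We extend the bound on the integral to all two-dimensional designs in general position. For the model without an intercept and with positive feature values, we find the exact minimum for every $T$ and every label alphabet.

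## 1. Introduction

An online learner for logistic regression assigns probabilities to labels $y_1,\dots,y_T$ and pays the logarithmic loss. Its regret compares this loss with that of the best weight vector in hindsight. When the features are known in advance, the minimax regret is the logarithm of the Shtarkov (1987) sum. For $N$ distinct feature vectors in dimension $d$, Jacquet, Shamir and Szpankowski (2021) evaluated it as

$$\frac d2\log\frac{T}{2\pi}+C_d+O(N/\sqrt T),$$

where $C_d$ is the logarithm of an integral that depends on the feature values and their frequencies. They also observed that $C_1$ is smallest when all feature values coincide. In that case the feature no longer distinguishes the categories.

This observation suggests a question that, to our knowledge, has not been studied: *what is the least regret of a model that does distinguish the categories?* We consider the usual model with an intercept, in which category $j$ has log-odds $w_0+w_1a_j$, and we minimize over all distinct real numbers $a_1,\dots,a_N$. Moving the values close together gains nothing, since the regret is invariant under affine maps. The values can, however, be clustered on many scales, and one might hope to keep $C_2$ bounded in this way as $N$ grows.

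Theorem 1 shows that the entropy $H$ of the frequencies is the precise obstruction:

$$\inf_{a_1,\dots,a_N} e^{C_2}=\frac{2\pi}{\sqrt3}\,H+O(1).$$

Here the lower bound holds with no error term. In Theorem 2 we prove the corresponding law for the Shtarkov sum, for all $N\le T$ and with no regularity assumption on the values. Theorem 4 removes the intercept structure from Theorem 1. Theorem 5 makes the observation about $C_1$ exact at every horizon and extends it to non-binary labels.

We now review the closest work. The integral in $C_d$ is the Fisher information volume of Rissanen (1996). Dowty (2014) proved that it is finite for logistic regression, and Bulso et al. (2019) studied its dependence on the distribution of binary inputs. For two-dimensional designs in general position, the lower bounds we know of are Dowty's volume bound and the $2T$ separable labelings counted by Cover (1965). The first gives only a constant lower bound on $C_2$. The second gives regret at least $\log(2T)$.

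Recent work has concentrated on the largest regret and on random designs. Qian et al. (2024) and Drmota et al. (2026a) proved bounds of order $d\log T$ with unbounded weights. Chardon et al. (2026) bounded the Shtarkov sum by $\sum_{i\le d}\binom Ti$. For features drawn uniformly from a disc and weights of norm $O(T/\log^{4.5}T)$, Drmota et al. (2026b) obtained average regret $\log T+O(\log\log T)$, and they found a logarithmic factor in the average regularized Shtarkov sum. We show that, in the model with an intercept, no choice of distinct values avoids such a factor. We identify the factor as an entropy and determine its best constant.

## 2. Problem Formulation and Notation

Labels take values in $\{0,1\}$, and logarithms are natural. The letters $C$ and $c_0$ denote positive absolute constants whose values may change. We write

$$p(u)=\frac1{1+e^{-u}},\qquad \rho(u)=p(u)(1-p(u)),\qquad \sigma=\frac{\pi}{\sqrt3}.$$

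Thus $\rho$ is the logistic density, and its variance is $\sigma^2$. It is even and decreases in $|u|$, and it satisfies $\rho(u)\le e^{-|u|}$, $|\rho'|\le\rho$ and $\int\sqrt\rho=\pi$.

Given features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$ and weights $\mathbf w$, the labels are independent, and $y_t=1$ with probability $p(\langle\mathbf x_t,\mathbf w\rangle)$. The *maximal minimax regret* is

$$r_T^*=\min_Q\max_{y^T}\log\frac{\sup_{\mathbf w}P(y^T|\mathbf x^T,\mathbf w)}{Q(y^T)}=\log S_T,\qquad S_T=\sum_{y^T}\sup_{\mathbf w}P(y^T|\mathbf x^T,\mathbf w).$$

Here $Q$ ranges over distributions on label sequences, and $\mathbf w$ is unrestricted.

Except in Section 3.1, we take $d=2$ and $\mathbf w=(w_0,w_1)$. There are $N\ge2$ categories. Category $j$ has feature vector $\mathbf a_j$ and occurs in $T_j\ge1$ rounds. We set

$$\alpha_j=T_j/T,\qquad H=\sum_{j=1}^N\alpha_j\log\frac1{\alpha_j},$$

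and

$$\mathbf B(\mathbf w)=\sum_{j=1}^N\alpha_j\,\rho(\langle\mathbf a_j,\mathbf w\rangle)\,\mathbf a_j\mathbf a_j^\top,\qquad V=\int_{\mathbb R^2}\sqrt{\det\mathbf B(\mathbf w)}\,d\mathbf w .$$

Then $C_2=\log V$. The integral $V$ is unchanged if we apply an invertible linear map to all the $\mathbf a_j$, or change the sign of any one of them.

A *coding* is a choice $\mathbf a_j=(1,a_j)^\top$ with distinct real numbers $a_j$. The *midrank coding*, known in statistics as ridit scoring (Bross, 1958), is

$$a_j=\alpha_1+\dots+\alpha_{j-1}+\alpha_j/2 . \tag{1}$$

The categories may be listed in any order in (1).

For a coding and a weight vector, put $u_j=w_0+w_1a_j$ and $M=\sum_j\alpha_j\rho(u_j)$. The *tilted distribution* gives mass $\alpha_j\rho(u_j)/M$ to the value $a_j$. We denote its distribution function by $F$ and its standard deviation by $\mathrm{sd}$, usually suppressing the dependence on $\mathbf w$. Expanding the determinant gives

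$$\sqrt{\det\mathbf B(\mathbf w)}=M\cdot\mathrm{sd}. \tag{2}$$

## 3. Main Results

We first explain informally why an entropy should appear. Write the log-odds as $\pm(a_j-b)/s$, with threshold $b$ and scale $s$. Under the midrank coding, category $j$ occupies a cell of length $\alpha_j$ in $[0,1]$. When $s$ is much larger than the nearby cells, the values look uniform, and the volume element is about $\sigma\,db\,ds/s$. When $s$ is much smaller, only one value is visible and the determinant nearly vanishes. Cell $j$ should therefore contribute about $\sigma\alpha_j\log(1/\alpha_j)$ for each sign of the slope.

Our first result confirms this count and shows that no other coding falls below it.

**Theorem 1** *For all frequencies $\alpha_1,\dots,\alpha_N$ and every coding,*

$$V\ \ge\ \frac{2\pi}{\sqrt3}\,H. \tag{3}$$

*For the midrank coding, $V\le\frac{2\pi}{\sqrt3}H+C$.*

The known expansion of $r^*_T$ cannot be used to transfer (3) to the least regret. It requires $N=o(\sqrt T)$, and a minimizing coding may degenerate as $T$ grows. We therefore estimate the Shtarkov sum directly.

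**Theorem 2** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $T$, $N$ and $T_1,\dots,T_N$,*

$$S_T\ge\frac{T}{\sqrt3}\big((1-\varepsilon)H-C_\varepsilon\big)\quad\text{for every coding}, \tag{4}$$

$$S_T\le\frac{T}{\sqrt3}\big((1+\varepsilon)H+C_\varepsilon\big)\quad\text{for the midrank coding}. \tag{5}$$

*Consequently, as $H\to\infty$, uniformly in all other parameters,*

$$\inf_{\text{codings}}r_T^*=\log T+\log H-\tfrac12\log3+o(1).$$

In other words, the least Shtarkov sum is asymptotically $1/\sqrt3$ times the empirical code length $TH$ of the feature sequence. Since (1) allows any order, the same answer holds for an ordinal feature whose order must be respected.

**Special case: distinct values.** When $N=T$ we have $H=\log T$.

**Corollary 3** *For any $T$ distinct real feature values, logistic regression with an intercept has*

$$r_T^*\ge\log T+\log\log T-\tfrac12\log3-o(1),$$

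*where the error term depends only on $T$. Equally spaced values attain this bound up to $o(1)$.*

**General designs in the plane.** Allowing feature vectors that do not lie on a line does not lower the leading term in Theorem 1.

**Theorem 4** *If $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^2$ are pairwise linearly independent, then*

$$V\ge\frac{2\pi}{\sqrt3}H-C\log(2+H).$$

This theorem concerns the constant $C_2$. We prove the finite-horizon bound (4) only for codings, and we do not identify an exact minimizer for fixed frequencies.

**Effect of the coding.** For $N$ equally frequent categories, Theorem 1 gives $\inf C_2=\log\log N+\log(2\pi/\sqrt3)+o(1)$. By contrast, the coding $a_j=e^j$ has $C_2\ge\frac12\log N-C$. This follows from Lemma 9 in Appendix B after the two coordinates are exchanged.

### 3.1. Extension to non-binary labels

Without an intercept, the minimization can be carried out exactly. Let $d=1$, let there be $m\ge2$ labels, and let label $\ell$ have probability $p_{t\ell}=e^{x_tw_\ell}/\sum_ie^{x_tw_i}$ in round $t$.

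**Theorem 5** *For $T\ge3$ and all $x_1,\dots,x_T>0$,*

$$S_T\ge\sum_{k_1+\dots+k_m=T}\binom{T}{k_1,\dots,k_m}\prod_{\ell=1}^m\Big(\frac{k_\ell}T\Big)^{k_\ell}, \tag{6}$$

*with equality if and only if all $x_t$ are equal.*

We use the van der Waerden inequality (Egorychev, 1981; Falikman, 1981). It states that a doubly stochastic $T\times T$ matrix has permanent at least $T!/T^T$, with equality only when all entries equal $1/T$. The probability bound that we extract from it is known; see Hoeffding (1956) for $m=2$ and the coefficient bounds of Gurvits (2015).

**Proof** Fix the label counts $(k_1,\dots,k_m)$, and discard each label with $k_\ell=0$ by letting $w_\ell\to-\infty$. On the remaining coordinates consider

$$\sum_t\frac1{x_t}\log\sum_\ell e^{x_tw_\ell}-\sum_\ell k_\ell w_\ell .$$

This function is invariant under a common shift of the $w_\ell$, and it is at least $\sum_\ell k_\ell(\max_iw_i-w_\ell)$. Hence it has a minimizer, at which $\sum_tp_{t\ell}=k_\ell$ for every $\ell$.

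The matrix having $k_\ell$ copies of the column $(p_{t\ell}/k_\ell)_t$ for each $\ell$ is therefore doubly stochastic. Its permanent is $\prod_\ell(k_\ell!/k_\ell^{k_\ell})$ times the probability of observing the given counts. So the sequences with these counts contribute to $S_T$ at least the corresponding term of (6).

Equality for the counts $(T-1,1,0,\dots,0)$ forces $x_t(w_1-w_2)=\log(T-1)\neq0$ for all $t$, so the $x_t$ are equal. Conversely, equal $x_t$ give the memoryless source, whose Shtarkov sum is the right side of (6). ∎

## 4. Analysis

We prove the two halves of Theorem 1 first and then Theorem 2. A local limit estimate is deferred to Appendix A, and Theorem 4 is proved in Appendix B.

Order the categories so that $a_1<\dots<a_N$. Divide $(0,1]$ into consecutive cells $I_j$ of length $\alpha_j$. For $z\in I_j$ put $a(z)=a_j$ and $u(z)=u_j$.

### 4.1. Proof of the lower bound in Theorem 1

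Let $h$ be the binary entropy function. For $X,Y>0$,

$$\int_0^X\!\!\int_0^Y\frac{dz\,dz'}{z+z'}=(X+Y)\log(X+Y)-X\log X-Y\log Y=(X+Y)\,h\Big(\frac X{X+Y}\Big). \tag{7}$$

Let $D=\{(z,z'):a(z)<a(z')\}$. Apply (7) with $X=\alpha_1+\dots+\alpha_{j-1}$ and $Y=\alpha_j$, and sum over $j\ge2$. The sum telescopes to

$$\iint_D\frac{dz\,dz'}{z'-z}=H. \tag{8}$$

We shall show that each pair in $D$ contributes at least $2\sigma/(z'-z)$ to $V$. The first step is a known maximum entropy property of the logistic law (see Klein et al., 2016).

**Lemma 6** *A finitely supported distribution with distribution function $F$ and standard deviation $\mathrm{sd}$ satisfies $\int_{\mathbb R}h(F(c))\,dc\le\sigma\cdot\mathrm{sd}$.*

**Proof** The function $\ell(v)=\log\frac v{1-v}$ satisfies $\int_0^1\ell=0$, $\int_0^1\ell^2=\sigma^2$ and $\int_v^1\ell=h(v)$. By Fubini's theorem,

$$\int h(F(c))\,dc=\int_0^1F^{-1}(v)\,\ell(v)\,dv.$$

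Subtract the mean from $F^{-1}$ and apply the Cauchy–Schwarz inequality. ∎

For the tilted distribution, put $J(\mathbf w)=M\int h(F(c))\,dc$. By (2) and Lemma 6,

$$\sigma V\ge\int J(\mathbf w)\,d\mathbf w. \tag{9}$$

Now measure length on $(0,1]$ by $\rho(u(z))\,dz$. In this variable, (7) reads

$$M\,h(F(c))=\iint_{a(z)\le c<a(z')}\frac{\rho(u(z))\,\rho(u(z'))}{\int_z^{z'}\rho(u(\zeta))\,d\zeta}\,dz\,dz'. \tag{10}$$

Integrating over $c$ gives

$$J(\mathbf w)=\iint_D\big(a(z')-a(z)\big)\frac{\rho(u(z))\,\rho(u(z'))}{\int_z^{z'}\rho(u(\zeta))\,d\zeta}\,dz\,dz'. \tag{11}$$

Fix $(z,z')\in D$, and change variables from $\mathbf w$ to $u=u(z)$ and $v=u(z')-u(z)$. Then $du\,dv=(a(z')-a(z))\,d\mathbf w$. The denominator in (11) equals $(z'-z)f_v(u)$, where

$$f_v(u)=\frac1{z'-z}\int_z^{z'}\rho\Big(u+v\,\frac{a(\zeta)-a(z)}{a(z')-a(z)}\Big)d\zeta .$$

For each $v$, the function $f_v$ is a mixture of translates of $\rho$. It is thus a probability density in $u$, *whatever the coding*. The Cauchy–Schwarz inequality gives

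$$\int\frac{\rho(u)\rho(u+v)}{f_v(u)}\,du\ \ge\ \Big(\int\sqrt{\rho(u)\rho(u+v)}\,du\Big)^2=\Big(\frac{v}{2\sinh(v/2)}\Big)^2. \tag{12}$$

The equality in (12) comes from the identity

$$p(u+v)-p(u)=2\sinh(v/2)\sqrt{\rho(u)\rho(u+v)},$$

whose left side has integral $v$ with respect to $u$.

Since $\int_0^\infty x^2/\sinh^2x\,dx=\pi^2/6$, the right side of (12) has integral $2\sigma^2$ over $v\in\mathbb R$. By (11) and (8),

$$\int J(\mathbf w)\,d\mathbf w\ge2\sigma^2\iint_D\frac{dz\,dz'}{z'-z}=2\sigma^2H .$$

Together with (9), this proves (3).

### 4.2. Finishing the proof of Theorem 1

In the midrank coding, $a_j$ is the midpoint of $I_j$. The two signs of $w_1$ contribute equally, so write $u_j=(a_j-b)/s$ with $s>0$. Put

$$\nu_j=\frac{\alpha_j}s\rho(u_j),\qquad \mu_k=\sum_j\nu_ju_j^k,\qquad G^2=\mu_0\mu_2-\mu_1^2=\sum_{i<j}\nu_i\nu_j(u_i-u_j)^2 .$$

We have $\det\mathbf B=s^4G^2$ and $d\mathbf w=s^{-3}db\,ds$. Therefore

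$$V=2\int_0^\infty\!\!\int_{\mathbb R}G(b,s)\,db\,\frac{ds}s .$$

**A pointwise bound.** Let $\delta$ be the distance from $b$ to the nearest endpoint of a cell, and let $e_j=(\alpha_j/s)e^{-|u_j|/2}$. If $b\notin I_j$, then $\alpha_j\le2|a_j-b|$, and every $z\in I_j$ satisfies $\delta\le|z-b|\le2|a_j-b|$. Hence

$$\sum_{j:\,b\notin I_j}e_j\le\frac1s\int_{|z-b|\ge\delta}e^{-|z-b|/(4s)}dz=8e^{-\delta/(4s)}. \tag{13}$$

If $b\in I_j$, then $\alpha_j/2=\delta+|a_j-b|$, so $e_j\le2+2\delta/s$. Moreover $G^2\le C\sum_{i<j}e_ie_j$, and each pair includes a cell that does not contain $b$. It follows that

$$G\le Ce^{-\delta/(10s)}. \tag{14}$$

Fix $K\ge10$. Call $(b,s)$, and the two corresponding weight vectors, *$K$-regular* if $[b-s,b+s]\subset[0,1]$ and every cell meeting this interval has length at most $s/K$.

**Irregular points.** The $u_j$ lie in an interval of length $1/s$, so $G\le\mu_0/s$. Since $\int\mu_0\,db=1$, the scales $s\ge1$ contribute at most $2$ to $V$.

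At an irregular point with $s<1$, either $b\notin[s,1-s]$, or $b$ is within distance $s$ of a cell $I_j$ with $s<K\alpha_j$. By (14), the integral of $G$ over the first set of $b$ is at most $Cs$. The same bound holds over the $s$-neighborhood of any one cell. Thus

$$\int_{\text{not }K\text{-regular}}\sqrt{\det\mathbf B}\,d\mathbf w\le C+C\sum_jK\alpha_j\le CK. \tag{15}$$

**Regular points.** At a regular point, $\alpha_j/\max(1,2|u_j|)\le s\le1$ for every $j$. We also have

$$G\le\sqrt{\mu_0\mu_2}\le\tfrac12(\sigma\mu_0+\mu_2/\sigma).$$

Substitute $u=u_j$ for $b$ in the $j$th term on the right, and integrate over $s$. The regular points then contribute at most

$$\sum_j\alpha_j\int\Big(\sigma+\frac{u^2}\sigma\Big)\rho(u)\log\frac{\max(1,2|u|)}{\alpha_j}\,du=2\sigma H+C$$

to $V$. Taking $K=10$ completes the proof of Theorem 1. ∎

We record one more property of regular points. The cells meeting $[b+s/2,b+s]$ have total length at least $s/2$ and satisfy $0.4\le u_j\le1.1$. The symmetric statement holds to the left of $b$. Also $\sum_je_j\le9$ by (13). Hence $c_0\le\mu_0\le C$, and under the tilted distribution the $u_j$ have variance at least $c_0$ and third absolute moment at most $C$. Finally, $M=s\mu_0$, and $s\ge K/T$ because every cell has length at least $1/T$. So at a $K$-regular point,

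$$TM\ge c_0K,\qquad\text{and the tilted third absolute central moment is at most }C\,\mathrm{sd}^3. \tag{16}$$

### 4.3. Proof of Theorem 2

Write $\mathbf x_t=(1,x_t)^\top$, $p_t=p(w_0+w_1x_t)$ and $\rho_t=p_t(1-p_t)$. Put

$$\kappa=\sum_tp_t,\qquad n=\sum_t\rho_t=TM .$$

Since $\partial\kappa/\partial w_0=n$, we can use $(\kappa,w_1)\in(0,T)\times\mathbb R$ as coordinates. By (2),

$$d\kappa\,dw_1=TM\,d\mathbf w,\qquad \mathrm{sd}\,d\kappa\,dw_1=T\sqrt{\det\mathbf B}\,d\mathbf w. \tag{17}$$

We need the following *stability property*. A shift of $w_0$ by $\eta$ changes each $\rho_t$ by a factor between $e^{-|\eta|}$ and $e^{|\eta|}$. The same holds for $M$, $M\cdot\mathrm{sd}$ and $Mh(F(c))$, because each is nondecreasing and homogeneous of degree one in $(\rho_t)$. In particular $|\partial n/\partial\kappa|\le1$. So if we start at a point with $n>1$ and change $\kappa$ by at most $1$, keeping $w_1$ fixed, then $|\eta|\le1/(n-1)$.

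At the point with coordinates $(k,w_1)$, where $k$ is an integer, let $Y_t$ be independent Bernoulli variables with means $p_t$. Define

$$\Lambda(k,w_1)=\mathbf E\Big[\Big|\sum_tx_t(Y_t-p_t)\Big|\ \mathbf 1\Big\{\sum_tY_t=k\Big\}\Big].$$

Like Jacquet et al. (2021), we slice the label sequences according to a likelihood equation. We use only the equation for the intercept, which gives a formula valid for every coding.

**Lemma 7** $\displaystyle\quad 0\le S_T-\frac12\sum_{k=1}^{T-1}\int_{\mathbb R}\Lambda(k,w_1)\,dw_1\le T+1 .$

**Proof** Let $y^T$ contain $k$ ones, where $0<k<T$. For fixed $w_1$, its likelihood is maximized at $\kappa=k$. The maximum $L_y(w_1)$ is smooth, bounded and log-concave in $w_1$, and $L_y'=L_y\sum_tx_t(y_t-p_t)$. By unimodality,

$$2\sup L_y=\int|L_y'|\,dw_1+L_y(-\infty)+L_y(+\infty).$$

Sum over the sequences with $k$ ones. The integrals add up to $\int\Lambda(k,w_1)\,dw_1$. Each of the two sums of limits is at most $1$, because these sequences are all evaluated at the same weight vector. The two constant sequences contribute $1$ each. ∎

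The next lemma is proved in Appendix A. Its third part makes no assumption on the $x_t$, so it also covers codings for which the central limit theorem fails.

**Lemma 8** *Let $\Lambda$, $n$, $F$ and $\mathrm{sd}$ be evaluated at a point where $\kappa$ is an integer.*

*(a) We always have $\Lambda\le C\min(1,n)\,\mathrm{sd}$.*

*(b) If the tilted third absolute central moment is at most $\Gamma\,\mathrm{sd}^3$ and $n\ge n_0(\Gamma,\varepsilon)$, then $\Lambda\le(1+\varepsilon)\,\mathrm{sd}/\pi$.*

*(c) If $n\ge n_0(\varepsilon)$, then*

$$\Lambda\ge\frac{1-\varepsilon}{\pi\sigma}\int_{\{c:\ n^{-2}\le F(c)\le1-n^{-2}\}}h(F(c))\,dc .$$

**The lower bound.** Let $0<\varepsilon<1$. By (12) and monotone convergence, we can choose $A$ so that

$$\int_{\mathbb R}\Big(\int_{|u|\le A,\ |u+v|\le A}\sqrt{\rho(u)\rho(u+v)}\,du\Big)^2dv\ge(1-\varepsilon)\,2\sigma^2. \tag{18}$$

Let $K$ be large in terms of $A$ and $\varepsilon$. Define $J_0(\mathbf w)$ by restricting (11) to the pairs with

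$$|u(z)|\le A,\qquad|u(z')|\le A,\qquad z'-z\ge\Delta:=\frac K{T\rho(A)} .$$

Suppose $J_0(\mathbf w)>0$. Then $n\ge T\Delta\rho(A)=K$. Since $n\le\kappa<T$, the integer $k=\lfloor\kappa\rfloor$ lies between $1$ and $T-1$.

If $c$ separates the values of a retained pair, then there is a round with $\rho_t\ge\rho(A)$ on each side of $c$. Hence $\min(F(c),1-F(c))\ge\rho(A)/n$. By stability, for large $K$ every such $c$ belongs to the domain of integration in Lemma 8(c) at the point $(k,w_1)$. Moreover, in passing to that point, $h(F(c))$ retains at least a fraction $1-\varepsilon$ of its value. Using (10), we obtain

$$\Lambda(\lfloor\kappa\rfloor,w_1)\ge\frac{(1-\varepsilon)^2}{\pi\sigma}\,\frac{J_0(\mathbf w)}{M}.$$

Integrate with respect to $d\kappa\,dw_1$. Lemma 7 and (17) give

$$S_T\ge\frac{(1-\varepsilon)^2\,T}{2\pi\sigma}\int J_0(\mathbf w)\,d\mathbf w .$$

The inequality in (12) remains valid when both integrals over $u$ are restricted to the same set. So (18) yields

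$$\int J_0(\mathbf w)\,d\mathbf w\ge(1-\varepsilon)\,2\sigma^2\iint_{D\cap\{z'-z\ge\Delta\}}\frac{dz\,dz'}{z'-z}.$$

There are at most $T$ cells. For a given gap $g$, the set of $z$ with $(z,z+g)\in D$ therefore has measure at most $\min(1,Tg)$. The discarded pairs contribute to (8) at most

$$\int_0^\Delta\min(1,Tg)\,\frac{dg}g=1+\log\frac K{\rho(A)} .$$

Since $\sigma/\pi=1/\sqrt3$, we conclude that

$$S_T\ge(1-\varepsilon)^3\frac T{\sqrt3}\Big(H-1-\log\frac K{\rho(A)}\Big).$$

This is (4) after renaming $\varepsilon$.

**The upper bound.** Take the midrank coding. Fix $k$ and $w_1$, and let $U$ be the segment $|\kappa-k|\le\frac12$. Starting from $(k,w_1)$, a shift of $w_0$ by at most $1/(2e(1+n))$ stays in $U$ and changes $n\cdot\mathrm{sd}$ by a factor of at most $e$. Since $\mathrm{sd}\,d\kappa=n\cdot\mathrm{sd}\,dw_0$, Lemma 8(a) gives

$$\Lambda(k,w_1)\le C\int_U\mathrm{sd}\,d\kappa. \tag{19}$$

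Suppose that $U$ contains a $K$-regular point, with $K$ large in terms of $\varepsilon$. Then (16), stability and Lemma 8(b) give the sharper estimate

$$\Lambda(k,w_1)\le\frac{1+2\varepsilon}\pi\int_U\mathrm{sd}\,d\kappa .$$

The other segments consist of irregular points, and we use (19) for them. By Lemma 7, (17) and (15),

$$S_T\le T+1+\frac{(1+2\varepsilon)\,T}{2\pi}V+CKT .$$

The upper bound of Theorem 1 now gives (5). This proves Theorem 2, and with it Corollary 3. ∎

## Appendix A: Proof of Lemma 8

We use Fourier inversion for Bernoulli variables conditioned on their sum, a classical setting in sampling theory (Hájek, 1964). For a vector $f=(f_t)$ write

$$\langle f\rangle=\frac1n\sum_t\rho_tf_t,\qquad Z_f=\sum_tf_t(Y_t-p_t).$$

Let $E$ be the event $\sum_tY_t=k$, that is, $Z_{\mathbf 1}=0$. Then $\Lambda=\mathbf E[|Z_x|\mathbf 1_E]$, and this is unchanged when a constant is added to all $x_t$. Moreover

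$$\mathbf 1_E=\frac1{2\pi}\int_{-\pi}^\pi e^{i\theta Z_{\mathbf 1}}\,d\theta. \tag{20}$$

The characteristic function $\varphi_t$ of $Y_t-p_t$ satisfies, for all real $\theta$,

$$|\varphi_t(\theta)|\le e^{-2\rho_t\sin^2(\theta/2)},\qquad|\varphi_t(\theta)-e^{-\rho_t\theta^2/2}|\le C\rho_t|\theta|^3,\qquad|\varphi_t''(\theta)|\le\rho_t. \tag{21}$$

Its derivative is

$$\varphi_t'(\theta)=i\rho_t\big(e^{i(1-p_t)\theta}-e^{-ip_t\theta}\big)=-\rho_t\,\theta\,\omega_t(\theta),\qquad|\omega_t|\le1,\quad|\omega_t(\theta)-1|\le|\theta|. \tag{22}$$

**Part (a).** Center $x$ so that $\langle x\rangle=0$. We have $\Lambda\le2\sum_t\rho_t|x_t|\le2n\cdot\mathrm{sd}$, which settles the case $n\le1$.

Let $n\ge1$ and $|\theta|\le\pi$. By (21), the product of the $\varphi_t(\theta)$ with at most two factors omitted has modulus at most $e^{-n\theta^2/\pi^2}$. Expanding the square and using (21) and (22), we find

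$$\big|\mathbf E[Z_x^2e^{i\theta Z_{\mathbf 1}}]\big|\le n\cdot\mathrm{sd}^2\,(1+n\theta^2)\,e^{-n\theta^2/\pi^2}.$$

Hence (20) gives

$$P(E)\le C/\sqrt n,\qquad\mathbf E[Z_x^2\mathbf 1_E]\le C\sqrt n\cdot\mathrm{sd}^2. \tag{23}$$

Part (a) follows from the Cauchy–Schwarz inequality.

**A limit for the product.** It suffices to prove (b) and (c) along an arbitrary sequence of instances with $n\to\infty$. Suppose that vectors $g$ satisfy

$$\langle g\rangle=0,\qquad\langle g^2\rangle\le1,\qquad\langle g^2\rangle\to1,\qquad\langle|g|^3\rangle=O(1). \tag{24}$$

Put $W=Z_g/\sqrt n$. For fixed $\xi$ and $\theta$, put $\theta_t=(\theta+\xi g_t)/\sqrt n$. Then $\sum_t\rho_t|\theta_t|^3\to0$, and consequently $\max_t\rho_t\theta_t^2\to0$. By (21),

$$\prod_t\varphi_t(\theta_t)\longrightarrow e^{-(\theta^2+\xi^2)/2}. \tag{25}$$

The same limit holds with one factor omitted, uniformly in the omitted index.

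The indices with $|g_t|\le2$ carry at least three quarters of the total weight $n$. So for $n\ge1$ and $|\theta|\le\pi\sqrt n$, all these products are bounded in modulus by

$$\exp\big(-(|\theta|/\pi-|\xi|)_+^2\big). \tag{26}$$

After rescaling $\theta$ in (20), we may therefore use dominated convergence.

**Part (b).** Take $g=(x-\langle x\rangle)/\mathrm{sd}$. Then (25) and (26) give

$$\sqrt{2\pi n}\;\mathbf E[e^{i\xi W}\mathbf 1_E]\to e^{-\xi^2/2}.$$

Thus $\sqrt{2\pi n}\,P(E)\to1$, and the conditional law of $W$ given $E$ converges to the standard normal law. The conditional second moments are bounded by (23). It follows that

$$\frac\Lambda{\mathrm{sd}}=\sqrt n\,P(E)\,\mathbf E\big[|W|\,\big|\,E\big]\to\frac1{\sqrt{2\pi}}\sqrt{\frac2\pi}=\frac1\pi .$$

**Part (c).** We test $Z_x$ against a bounded function of a rank statistic. Order the rounds so that $x_t$ is nondecreasing, and divide $(0,1)$ into consecutive intervals $Q_t$ of length $\rho_t/n$. Let $\ell_n$ be the function $\ell$ of Lemma 6 clipped at $\pm n^{1/4}$. Let $g_t$ be the average of $\ell_n/\sigma$ over $Q_t$.

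The intervals have length at most $1/(4n)$, so the resulting step functions converge to $\ell/\sigma$ in $L^2(0,1)$. Together with Jensen's inequality, this gives (24).

By (20) and (22),

$$\mathbf E[(Y_t-p_t)e^{i\xi W}\mathbf 1_E]=\frac{\rho_t}{2\pi n}\int_{-\pi\sqrt n}^{\pi\sqrt n}i(\theta+\xi g_t)\,\omega_t(\theta_t)\prod_{t'\ne t}\varphi_{t'}(\theta_{t'})\,d\theta .$$

Clipping ensures that $\max_t|\theta_t|\to0$ for fixed $\theta$ and $\xi$. By (25) and (26), the last expression equals

$$\frac{\rho_t}{n\sqrt{2\pi}}\Big(i\xi e^{-\xi^2/2}g_t+o(1)(1+|g_t|)\Big),$$

uniformly in $t$. Let $\mathcal N$ be a standard normal variable. By linearity, every fixed trigonometric polynomial $\chi$ satisfies

$$\mathbf E[(Y_t-p_t)\chi(W)\mathbf 1_E]=\frac{\rho_t}{n\sqrt{2\pi}}\Big(g_t\,\mathbf E\chi'(\mathcal N)+o(1)(1+|g_t|)\Big). \tag{27}$$

Choose $\chi$ real, with $|\chi|\le1$ and

$$\mathbf E\chi'(\mathcal N)=\mathbf E[\mathcal N\chi(\mathcal N)]\ge(1-\varepsilon/2)\sqrt{2/\pi}.$$

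A Fejér mean of high order of an odd square wave with long period has these properties.

Subtract from all $x_t$ the value $x_{t_0}$, where $\frac12\in Q_{t_0}$. Then $0$ is a median of the tilted distribution, and $x_tg_t\ge0$ for every $t$. Multiplying (27) by $x_t$ and summing gives

$$\Lambda\ge\mathbf E[Z_x\chi(W)\mathbf 1_E]\ge\frac{1-\varepsilon/2}\pi\langle xg\rangle-o(1)\big(\langle|x|\rangle+\langle xg\rangle\big). \tag{28}$$

Let $h_n(v)=\int_v^1\ell_n$. As in Lemma 6,

$$\sigma\langle xg\rangle=\int h_n(F(c))\,dc,\qquad\langle|x|\rangle=\int\min(F(c),1-F(c))\,dc .$$

The function $h_n$ is concave, is symmetric about $\frac12$, and vanishes at $0$ and $1$. It also satisfies $0\le h-h_n\le e^{-n^{1/4}}$. For large $n$ we thus have $h_n(v)\ge\min(v,1-v)$, so the error in (28) is $o(\langle xg\rangle)$. Finally, $h_n\ge(1-o(1))h$ uniformly on $[n^{-2},1-n^{-2}]$. This proves (c). ∎

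## Appendix B: General Two-Dimensional Designs

We prove Theorem 4. After a rotation and sign changes, we may assume that $\mathbf a_j=\lambda_j(1,a_j)^\top$, with $\lambda_j>0$ and distinct $a_j$. Say that category $j$ has *level* $\lfloor\log\lambda_j\rfloor$. Let $\beta_k$ be the total frequency of level $k$, and let $\beta_{<k}$ and $\beta_{\le k}$ be the corresponding partial sums.

We first show that spreading the frequencies over many levels makes $V$ large. The argument is an elementary version of the embedding theorem of Jawerth (1977).

**Lemma 9** $\quad V\ge c_0\sum_k\sqrt{\beta_k\beta_{<k}}$.

**Proof** Put $u_j=\langle\mathbf a_j,\mathbf w\rangle$ and

$$f_{ij}=|\det(\mathbf a_i,\mathbf a_j)|\sqrt{\rho(u_i)\rho(u_j)},\qquad g_k^2=\sum\nolimits^{(k)}\alpha_i\alpha_jf_{ij}^2 .$$

Here $\sum^{(k)}$ runs over $i$ of level $k$ and $j$ of lower level. By the Cauchy–Binet formula, $\det\mathbf B\ge\sum_kg_k^2$.

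Fix $w_1$, and define $n_k\ge0$ by $n_k^2=e^{-k}\int g_k^2\,dw_0$. Since $|\partial g_k^2/\partial w_0|\le2e^{k+1}g_k^2$, integration gives $g_k\le Ce^kn_k$ for all $w_0$. Therefore

$$R_k:=\Big(\sum_{l\le k}g_l^2\Big)^{1/2}\le Ce^kb_k,\qquad b_k:=\sum_{l\le k}e^{l-k}n_l .$$

Sum the inequalities $R_k-R_{k-1}\ge g_k^2/(2R_k)$ over the $k$ with $n_k>0$. Since $\sum_kb_k\le C\sum_kn_k$, we obtain

$$\int\sqrt{\det\mathbf B}\,dw_0\ge c_0\sum_k\frac{n_k^2}{b_k}\ge c_0\frac{(\sum_kn_k)^2}{\sum_kb_k}\ge c_0\sum_kn_k. \tag{29}$$

For $i$ of level $k$ we have $\int\rho(u_i)\,dw_0=1/\lambda_i\le e^{-k}$. The Cauchy–Schwarz inequality then gives

$$\sum\nolimits^{(k)}\alpha_i\alpha_j\int f_{ij}\sqrt{\rho(u_i)}\,dw_0\le n_k\sqrt{\beta_k\beta_{<k}} .$$

Changing variables to $(u_i,u_j)$ shows that $\int f_{ij}\sqrt{\rho(u_i)}\,d\mathbf w=\pi$. Hence $\int n_k\,dw_1\ge\pi\sqrt{\beta_k\beta_{<k}}$. Integrating (29) over $w_1$ proves the lemma. ∎

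Let $H_\beta$ be the entropy of $(\beta_k)$. Note that $\sum_k\beta_k\log\beta_{\le k}\ge\int_0^1\log z\,dz=-1$. Jensen's inequality gives

$$\frac{H_\beta-1}2\le\sum_k\beta_k\log\sqrt{\frac{\beta_{\le k}}{\beta_k}}\le\log\sum_k\sqrt{\beta_k\beta_{\le k}}\le\log\Big(1+\sum_k\sqrt{\beta_k\beta_{<k}}\Big).$$

We may assume $V\le2\sigma H$, since otherwise there is nothing to prove. Lemma 9 then shows that

$$H_\beta\le1+2\log(1+CV)\le C\log(2+H). \tag{30}$$

Let $L=\lceil1+H\rceil$, and group the categories according to $\lfloor L\log\lambda_j\rfloor$. Each level splits into at most $L$ groups, so the entropy of the group frequencies is at most $H_\beta+\log L$. Within a group, all $\lambda_j$ lie in an interval $[e^{-1/L}\lambda,\lambda]$, and therefore

$$\lambda_j^2\,\rho(\lambda_ju)\ge e^{-2/L}\lambda^2\rho(\lambda u)\qquad\text{for all }u .$$

On positive semidefinite $2\times2$ matrices, $\sqrt{\det}$ is monotone and homogeneous of degree one. It is also superadditive, by Minkowski's determinant inequality. We can thus rescale $\mathbf w$ separately for each group, apply (3) to the conditional frequencies in that group, and add the results. The chain rule for entropy gives

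$$V\ge2\sigma e^{-2/L}\big(H-H_\beta-\log L\big).$$

Since $e^{-2/L}H\ge H-2$, Theorem 4 follows from (30). ∎
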